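\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\id}{\operatorname{id}}

\begin{document}

\title{Permanent Loss of Approximation for Gradient Descent Beyond the Critical Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximation bounds for gradient descent trained networks have been stated for learning rates that grow with the width. For the shallow ReLU network of these results, we show that the admissible range ends at $\pi^2/4$ and that a slightly larger learning rate does permanent damage. With learning rate $(1+\delta)\pi^2/4$, the loss spikes and then decreases again, and no neuron dies. However, the spike removes all breakpoints from a boundary layer of length $\frac{7\sqrt2}{6}\delta^2$, to leading order, for every large width. Targets supported in this layer are never learned, which gives a lower bound of order $\delta^{2s}$ on the unit ball of $H^s$, uniformly in width and training time. The proof rests on monotonicity formulas for the sorted breakpoints and a width independent gradient inequality.
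\end{abstract}

\smallskip
\noindent \textbf{Keywords:} neural networks, approximation, gradient descent, lower bounds, catapult phase

\smallskip
\noindent \textbf{AMS subject classifications:} 41A46, 65K10, 68T07

\section{Introduction}

Most approximation theorems for neural networks do not say if an optimizer can find the weights. For Sobolev smooth targets and the continuous $L_2$ loss, bounds for trained networks are given by Gentile and Welper \cite{GW,W23} for gradient flow and by Welper \cite{W24} for gradient descent. The last paper permits a learning rate $\gamma$ that grows with the width $m$. We ask how large $\gamma$ can be for its shallow network.

Linearization with the \emph{neural tangent kernel} (NTK) $H$ \cite{JGH,Lee} is stable for $\gamma<\gamma_*:=2/\|H\|$. It is known that training can succeed beyond this threshold. In the \emph{catapult phase} \cite{Lew}, the loss grows until the nonlinearity has reduced the top eigenvalue of the kernel, and then it converges. This is analyzed for finitely many samples in \cite{Lew,Zhu,MCL}, and related self-stabilization results and normal forms are given in \cite{DNL,Mac}. One may therefore hope that the approximation bounds extend beyond $\gamma_*$, after a transient.

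We show that they do not. For $\gamma=(1+\delta)\gamma_*$ and small $\delta>0$, the catapult takes place and restores stability, but there is a smooth target, independent of $m$, such that with probability close to one
\begin{align*}
\inf_{n\ge0}\|f_{\theta^n}-f\|_{L_2}&\gtrsim\delta^{2s}, & \|f\|_{s}&\le1,
\end{align*}
for every large width. Thus, not only the approximation rate is lost, but universal approximation itself.

The closest negative results are based on \emph{minima stability} \cite{MMS,Nac}. They bound a weighted variation norm of stable minimizers in terms of $1/\gamma$, which excludes some targets. That mechanism does not explain our example, because the same network with the same learning rate learns the same target from a different initialization. We have to follow the trajectory, for infinite time and without a spectral gap. Long time results for \emph{mean field} models \cite{CCCF,GB} concern gradient flow and its discretizations, and the uniform in time comparison with finite networks in \cite{GB} assumes fast decay of the loss. Instead, we pair the $j$th positive with the $j$th negative neuron and find that partial sums of their positions, as well as products of their gaps, are monotone or almost so. To our knowledge, these formulas and the resulting lower bound are new. The reduction of the spike to two variables follows the ideas of \cite{Lew,DNL,Mac}, quantile coordinates are standard for one dimensional transport, and the use of a gradient inequality to confine a trajectory goes back to {\L}ojasiewicz.

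\paragraph{Overview}
The results are stated in Section \ref{sec:main}. Section \ref{sec:dyn} provides the monotonicity formulas. The main theorem is proven in Sections \ref{sec:cat} and \ref{sec:long}, and two complements in Section \ref{sec:other}.

\paragraph{Notations}
Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$, $\sim$, $O(\cdot)$ are absolute. We first fix $\delta$ and $f$ and then take $m$ sufficiently large. The symbol $o(1)$ refers to $m\to\infty$ and is uniform in the step $n$. If we drop the step from the notation, a superscript $+$ denotes the next iterate.

\section{Main Results}\label{sec:main}

As in \cite{GW,W24}, we consider
\[
f_\theta(x)=\frac1{\sqrt m}\sum_{r=1}^ma_r(x-b_r)_+,\qquad x\in D=[-1,1],
\]
with independent random signs $a_r$, which are fixed, and independent uniform initial biases $\theta_r=b_r\in D$, which are trained. With residual $\kappa^n=f_{\theta^n}-f$, gradient descent for the loss $\frac12\|f_\theta-f\|_{L_2(D)}^2$ reads
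\begin{equation}\label{eq:gd}
b_r^{n+1}=b_r^n+\frac{\gamma a_r}{\sqrt m}\int_D\kappa^n(x)1_{x>b_r^n}\,dx.
\end{equation}
The NTK $H$ has kernel $\frac12(1+\min\{x,x'\})$, eigenfunctions $\phi_j(x)=\sin(\omega_j(x+1))$ and eigenvalues $1/(2\omega_j^2)$, where $\omega_j=\frac\pi4+\frac\pi2j$, $j\ge0$. Hence
\[
\gamma_*=2/\|H\|=\pi^2/4.
\]
Smoothness is measured by $\|v\|_s^2=\sum_j\omega_j^{2s}\dualp{v,\phi_j}^2$. This is the $L_2(D)$ norm for $s=0$ and equivalent to the $H^s(D)$ norm for $0<s<1/2$. If $v(-1)=0$, then $\|v\|_1=\|v'\|_0$.

\subsection{Learning Rates Slightly Above the Threshold}

\begin{theorem}\label{th:main}
There is a $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $\gamma=(1+\delta)\gamma_*$. Let $f$ be bounded with $\|f\|_0\le1$ and let $J=[-1,-1+\delta^2]$. Set $T=\infty$ if $f$ vanishes outside of $J$, and $T=T_0:=\lfloor\sqrt m/\log^2m\rfloor$ otherwise.
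\begin{enumerate}
\item With probability $1-o(1)$, for all $\log^2m\le n\le T$ we have
\begin{align}\label{eq:layer}
\min_rb_r^n&=-1+\frac{7\sqrt2}6\delta^2+O(\delta^{9/4}), & \max_rb_r^n&<1.
\end{align}
In particular, $f_{\theta^n}$ vanishes on $J$. If $T=\infty$, then in addition $f_{\theta^n}\to0$ uniformly for $n\to\infty$.
\item With probability at least $1-C\delta-o(1)$, for all $0\le n\le T$ we have
\[
\|\kappa^n\|_0\ge\|f\|_{L_2(J)}-\delta^{5/4}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
For $0<s<1/2$ and $\gamma$ as in Theorem \ref{th:main}, there is a $C^\infty$ function $f$, independent of $m$, with $\|f\|_s\le1$ and
\[
\inf_{n\ge0}\|f_{\theta^n}-f\|_0\ge c\,\delta^{2s}
\]
with probability at least $1-C\delta-o(1)$.
\end{corollary}

Both are proven in Section \ref{sec:proof-main}. Since they include all iterates, no stopping rule helps. Ordinary targets are affected as well: for $f=1/2$ the error is at least $c\delta$ during the first $T_0$ steps, far beyond the $O(m^{1/4}\log m)$ steps used in \cite{W24}.

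\subsection{Small and Large Learning Rates}

Two simpler results place the main theorem in context.

\begin{theorem}\label{th:threshold}
Fix $\gamma>0$, $0<s<1/2$ and $f$ with $\|f\|_s<\infty$. With probability $1-o(1)$ and a constant $C_\gamma$ that depends on $\gamma$:
\begin{enumerate}
\item If $\gamma<\gamma_*$, then $\|\kappa^n\|_0\le C_\gamma(n+1)^{-s/2}\|\kappa^0\|_s$ for all $n\le m^{1/4}$.
\item If $\gamma>\gamma_*$, there is an $n\le C_\gamma\log m$ with $\|\kappa^n\|_0\ge m^{1/8}$ and $\|\kappa^l\|_0\ge1/\log m$ for all $l\le n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:large}
Let $f(x)=R(2-x)$ with $R>0$. With probability at least $1-8R^{-2}-o(1)$, we have $\|\kappa^n\|_0\ge R/\sqrt2$ for all $\gamma\ge2^{18}$ and all $n\ge0$.
\end{theorem}

The proofs are in Section \ref{sec:other}. For comparison, \cite[Theorem 2.1]{W24} allows $\gamma\lesssim m^{\frac12\frac{1-s}{2-s}}$ and asserts exponential decay of the error until $\|\kappa^n\|_0^2\lesssim m^{-\frac s2\frac{1-s}{2-s}}\|\kappa^0\|_s^2$. By Theorem \ref{th:threshold}, this error is indeed reached for every $\gamma<\gamma_*$, with a rate that we have not tried to optimize, whereas the assertion fails for every fixed $\gamma>\gamma_*$. The discrepancy arises in \cite[Lemma 3.2]{W24}, where the residual at the intermediate point of the mean value theorem is identified with $\kappa^n$. This drops a term of order $\gamma^2$.

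Theorem \ref{th:large} covers learning rates that grow with $m$. It is caused by dying neurons, a familiar effect of large steps, see e.g.\ \cite{Hof}. In Theorem \ref{th:main}, all neurons stay active. Its target is also not too difficult for the given learning rate: if we initialize half of the biases at $1$, the others follow \eqref{eq:gd} with width $m/2$, learning rate $\gamma/2$ and target $\sqrt2f$, and succeed by Theorem \ref{th:threshold}.

We leave open the case $\gamma=\gamma_*$, whether the failure is permanent for $(1+\delta_0)\gamma_*<\gamma<2^{18}$, and whether Corollary \ref{cor:main} has a matching upper bound.

\section{Gradient Descent Dynamics}\label{sec:dyn}

\subsection{Initialization and Linearization}

Let $\mu=2/m$, $\eta=m^{-1/2}\log m$, $u_r=(1-b_r)/2$ and $\alpha_n=\dualp{\kappa^n,\phi_0}$. We assume throughout:
\begin{itemize}
\item[(R1)] $|\mu\,\#\{r:a_r=\pm1,\,u_r^0>y\}-(1-y)|\le\eta$ for each sign and all $y\in[0,1]$.
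\item[(R2)] $|\alpha_0|\ge1/\log m$.
\item[(R3)] All $u_r^0$ are at least $m^{-3}$ apart, and at most $m^{0.95}$ pairs are closer than $m^{-1.1}$.
\end{itemize}
These hold with probability $1-o(1)$. For (R1), we apply the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} to the uniform variables $a_ru_r^0$: the empirical distribution function has uniform error larger than $t$ with probability at most $2e^{-2mt^2}$. For (R3), we use Markov's inequality. Finally, the central limit theorem and a direct computation give
\begin{align}\label{eq:init}
\Pr[|\alpha_0|<t]&\le Ct+o(1), & \mathbb E\|f_{\theta^0}'\|_0^2&=1,
\end{align}
uniformly in $t$, which includes (R2).

\begin{lemma}\label{le:lin}
With $h_n=\gamma\sqrt{2/m}\sum_{l\le n}\|\kappa^l\|_0$, we have
\begin{equation}\label{eq:lin}
\|\kappa^{n+1}-(I-\gamma H)\kappa^n\|_0\le2\gamma(\eta+h_n)\|\kappa^n\|_0.
\end{equation}
Let $\gamma=(1+\delta)\gamma_*$ for any fixed $\delta>0$. If $n\le\log^2m$ and $\|\kappa^l\|_0\le m^{1/8}$ for $l\le n$, the right hand side is at most $m^{-1/5}$ and $|\alpha_{n+1}|\ge(1+\delta)|\alpha_n|$.
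\end{lemma}

\begin{proof}
Let $\chi_r(x)$ be the mean of $1_{x>b}$ over $b$ between $b_r^n$ and $b_r^{n+1}$. By \eqref{eq:gd}, we have $\kappa^{n+1}=(I-\gamma H_n)\kappa^n$, where $H_n$ has kernel $\frac1m\sum_r\chi_r(x)1_{x'>b_r^n}$. Up to step $n+1$, no bias has moved by more than $h_n$. Thus, by (R1), the kernels of $H_n$ and $H$ differ by at most $\eta+h_n$, which gives \eqref{eq:lin}. The last claim follows by induction from (R2) and $(I-\gamma H)\phi_0=-(1+2\delta)\phi_0$.
\end{proof}

\subsection{Flow Maps}

We substitute $x=1-2y$, so that the boundary $x=-1$ becomes $y=1$, and define
\begin{align*}
g(y)&=\mu\sum_ra_r(u_r-y)_+, & k(y)&=\big(g(y)-m^{-1/2}f(1-2y)\big)1_{[0,1]}(y),\\
K(u)&=\int_0^uk(y)\,dy, & \cG&=\mu\sum_rK(u_r)^2.
\end{align*}
Norms without subscript are $L_2$ norms, over $y\ge0$ or over the labels $\xi\in[0,1]$ below. Then $\|\kappa\|_0^2=2m\|k\|^2$ and \eqref{eq:gd} becomes
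\begin{align}\label{eq:u}
u_r^+&=u_r-\gamma a_rK(u_r), & k^+-k&=-\gamma\mu\sum_rK(u_r)\chi_r\quad\text{on }[0,1],
\end{align}
where $\chi_r(y)$ is the mean of $1_{u>y}$ over $u$ between $u_r$ and $u_r^+$.

Until the end of Section \ref{sec:long}, $\gamma$ and $f$ are as in Theorem \ref{th:main}. Define maps on $[0,1]$ by $P_0=Q_0=\id$ and
\begin{align*}
P^+&=P-\gamma K(P), & Q^+&=Q+\gamma K(Q).
\end{align*}
The positive neurons are located at $P_n(u_r^0)$ and the negative ones at $Q_n(u_r^0)$. We will see inductively that $\gamma\|k\|_\infty\le1/2$ and $P,Q\le3$ in all steps that we consider. Hence, the maps are increasing and bi-Lipschitz, vanish at $0$, and
\begin{align}\label{eq:der}
(P^+)'&=(1-\gamma k(P))P', & (Q^+)'&=(1+\gamma k(Q))Q'
\end{align}
almost everywhere. We set
\[
S=\frac{P+Q}2,\quad w=\frac{P-Q}2,\quad W(\xi)=\int_\xi^1w,\quad \bar g(y)=\int_0^1(P-y)_+-(Q-y)_+\,d\xi.
\]
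By (R1) and $m^{-1/2}\|f\|_\infty\le\eta$, we have the uniform bounds
\begin{align}\label{eq:noise}
g&=\bar g+O(\eta), & k&=\bar g1_{[0,1]}+O(\eta), & |\bar g|&\le2\|w\|, & |\bar g'|&\le1.
\end{align}

\begin{lemma}\label{le:maps}
\begin{enumerate}
\item The function $\bar g$ is monotone between $P(\xi)$ and $Q(\xi)$, with $\bar g(P)=2W-E_P$ and $\bar g(Q)=2W+E_Q$, where
\[
E_P(\xi)=\int_0^\xi(Q(t)-P(\xi))_+\,dt+\int_\xi^1(P(\xi)-Q(t))_+\,dt\ge0
\]
and $E_Q$ is defined by exchanging $P$ and $Q$. Moreover, $\int_0^1(E_P+E_Q)=\|\bar g'\|^2$.
\item $S^+(1)\le S(1)+C\eta$. If $k=g$ between $P(1)$ and $Q(1)$, then $S^+(1)\le S(1)$.
\item If $S(1)\le1$, then $k\le\bar g+C\eta$ on $[0,P(1)]$ and $k\ge\bar g-C\eta$ on $[0,Q(1)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $-\bar g'(y)=|\{P>y\}|-|\{Q>y\}|$, which has the sign of $w(\xi)$ between $P(\xi)$ and $Q(\xi)$. Multiplying by $-\bar g'$ and integrating gives $\|\bar g'\|^2=\int_0^1\bar g(Q)-\bar g(P)$. The formulas for $\bar g(P)$ and $\bar g(Q)$ follow by splitting the integral in the definition of $\bar g$ at $\xi$.

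For the second part, assume by symmetry that $P(1)\ge Q(1)$. Then $S^+(1)-S(1)=-\frac\gamma2\int_{Q(1)}^{P(1)}k$, and on this interval $g,\bar g\ge0$. For the third part, only $y>1$ needs an argument. If $1<y\le P(1)$, then $Q(1)<1$ and thus $\bar g(y)\ge0=k(y)$. The other case is symmetric.
\end{proof}

\subsection{Monotonicity Formulas}

The errors $O(\eta)$ in the last lemma accumulate. For infinite time, we need exact formulas for the finite network. Let $p_1>p_2>\dots$ and $q_1>q_2>\dots$ be the positions $u_r$ of the positive and negative neurons, and let $M$ be the size of the smaller group. For $1\le j<M$, define
\[
\Sigma_j=\mu\sum_{i\le j}(p_i+q_i),\quad d_j=\mu\sum_{i\le j}(p_i-q_i),\quad\Pi_j=(p_j-p_{j+1})(q_j-q_{j+1}).
\]
Let $g_j^p$ and $g_j^q$ be the means of $g$ over $[p_{j+1},p_j]$ and $[q_{j+1},q_j]$, and set $e_j=g_j^q-g_j^p$ and $\bar e=\mu\sum_{j<M}e_j$. We call a step \emph{free} if all $u_r\in(0,1)$, $\gamma\|g\|_\infty\le1/2$ and $k=g$ on $[0,\max_ru_r]$, so that no neuron sees the target.

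\begin{lemma}\label{le:mono}
We always have $g_j^p\le d_j\le g_j^q$. In a free step,
\begin{gather}
\log\Pi_j^+-\log\Pi_j\ge e_j-Cd_j^2,\label{eq:Pi}\\
\tfrac\gamma2d_j^2\le\Sigma_j-\Sigma_j^+\le\tfrac\gamma2d_j^2+2\gamma\|g\|_\infty e_j.\label{eq:Sigma}
\end{gather}
\end{lemma}

\begin{proof}
For $y\in[q_{j+1},q_j]$, we have
\begin{equation}\label{eq:sandwich}
g(y)-d_j=\mu\sum_i(p_i-y)_+-\mu\sum_{i\le j}(p_i-y)\ge0,
\end{equation}
and by symmetry $g\le d_j$ on $[p_{j+1},p_j]$. A free step preserves the order in both groups and gives $\Pi_j^+=(1-\gamma g_j^p)(1+\gamma g_j^q)\Pi_j$. The logarithm of the two factors is at least $\log(1-\gamma^2d_j^2)+\frac23\gamma e_j$, which shows \eqref{eq:Pi}.

Let $\tilde g(y)=\mu\sum_{i\le j}[(p_i-y)_+-(q_i-y)_+]$, so that $\tilde g(0)=d_j$. By \eqref{eq:u},
\[
\Sigma_j-\Sigma_j^+=\gamma\int_0^1g\,(-\tilde g')=\frac\gamma2d_j^2+\gamma\int_0^1(g-\tilde g)(-\tilde g').
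\]
Assume by symmetry that $p_j\ge q_j$. Below $q_j$ we have $\tilde g'=0$, and above $p_j$ we have $g=\tilde g$. In between, $0\le-\tilde g'\le-g'$ and
\[
0\le g(y)-\tilde g(y)\le\mu\sum_{i>j}(p_i-q_j)_+\le g_j^q-d_j\le e_j
\]
by \eqref{eq:sandwich}. This shows \eqref{eq:Sigma}.
\end{proof}

\subsection{A Gradient Inequality}

The next lemma replaces coercivity of the NTK. It needs no lower bound for the density of the neurons.

\begin{lemma}\label{le:grad}
In a free step, we have
\begin{align*}
\|g\|_\infty^6&\le64\|g'\|^3\cG, & \|g'\|^2&\lesssim\bar e+\eta\|g\|_\infty+\mu^2.
\end{align*}
\end{lemma}

\begin{proof}
Let $N(y)=-g'(y)=\mu\sum_ra_r1_{u_r>y}$ and $G(u)=\int_0^ug$, so that $G(u_r)=K(u_r)$. For $\tau>0$, split $G=G_1+G_2$, where $G_1$ is $G$ truncated to $[-\tau,\tau]$. Then $|G_2|\le G^2/\tau$. If $|g|$ is maximal at $y_*$, then
\[
\tfrac12\|g\|_\infty^2=\int_{y_*}^1G_1'N+\int_{y_*}^1G_2'N.
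\]
Since $\|G_1'\|^2=\int_0^1G_1'g=\int_0^1G_1N\le\tau\|N\|$, the first integral is at most $\tau^{1/2}\|N\|^{3/2}$. The second equals
\[
\mu\sum_{u_r>y_*}a_rG_2(u_r)-G_2(y_*)N(y_*).
\]
If $y_*=0$, the last term vanishes. Otherwise, the one-sided slopes at the extremum have a nonpositive product, so that $|N(y_*)|\le\mu\#\{r:u_r=y_*\}$. Hence the second integral is at most $\cG/\tau$. The choice $\tau=\|g\|_\infty^4/(16\|N\|^3)$ gives the first inequality.

Next, $\|N\|^2=\mu\sum_ra_r(g(0)-g(u_r))$. By (R1), the neurons of rank larger than $M$ contribute at most $4\eta\|g\|_\infty$. Extend $p_t$ and $q_t$ to real $t\in[1,M]$ by linear interpolation and let $I_t$ be the interval between them. On $I_t$ we have $(p_t-q_t)N\ge0$, so that
\begin{align*}
g(q_t)-g(p_t)&=\int_{I_t}|N|, & \bar e&=\mu\int_1^M\int_{I_t}|N|\,dy\,dt.
\end{align*}
For almost every $y$, the integers $t$ with $y\in I_t$ are consecutive, and $y\in I_t$ also for all real $t$ between them. Therefore
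\[
\|N\|^2\le\bar e+\mu\int_0^1|N|+4\eta\|g\|_\infty,
\]
and Young's inequality concludes the proof.
\end{proof}

\section{Proof of Main Results: The Catapult}\label{sec:cat}

This section covers the first $O(\delta^{-1}\log m)$ steps. Let $V=\{v\in H^1(0,1):v(0)=0\}$ with norm $\|v\|_V=\|v'\|\ge\|v\|_\infty$, and abbreviate
\begin{align*}
\epsilon&=\|w\|_V, & \nu&=\eta\log^2m, & \beta&=\delta\epsilon^{3/2}+\nu.
\end{align*}
For $U\in V$, define the self-adjoint operator $\cK_U$ on $L_2(0,1)$ by
\begin{align*}
(\cK_Uv)(\xi)&=\int_0^\xi U'(t)\int_t^1v\;dt, & \|\cK_Uv\|_V&\le\|U\|_V\|v\|.
\end{align*}
The kernel of $\cK_S$ is $\min\{S(\xi),S(t)\}$.

\subsection{One Gradient Descent Step}

\begin{lemma}\label{le:step}
Assume that $P',Q'\sim1$ and $S(1)\le1+C\nu$. Then
\begin{align}\label{eq:S}
\|S^+-S\|_V&\lesssim\epsilon^2+\nu, & \|S^+-S+2\gamma wW\|_\infty&\lesssim\epsilon^3+\nu.
\end{align}
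If in addition $\|P-\id\|_V+\|Q-\id\|_V\lesssim\delta$, then
\begin{gather}
\|w^+-(I-2\gamma\cK_S)w\|_V\lesssim\beta,\label{eq:w}\\
S(1)-S^+(1)=\tfrac{7\gamma}{12}|w(1)|^3+O\big(\delta\epsilon^{5/2}+\epsilon^2|1-S(1)|+\nu\big).\label{eq:edge}
\end{gather}
\end{lemma}

\begin{proof}
The integrands of $E_P$ and $E_Q$ are at most $2\epsilon$ and vanish unless $|t-\xi|\lesssim\epsilon$. Hence $E_P,E_Q\lesssim\epsilon^2$. The set $B=\{\xi:\max\{P,Q\}>1\}$ has measure $O(\epsilon+\nu)$, and $|\bar g(y)|\le2\epsilon|B|$ for $y>1$. With \eqref{eq:noise} and Lemma \ref{le:maps}, we obtain
\begin{equation}\label{eq:kPQ}
k(P)=2W-E_P+O(\epsilon^21_B+\nu),\qquad k(Q)=2W+E_Q+O(\epsilon^21_B+\nu),
\end{equation}
and $k=2W(\xi)+O(\epsilon^2+\nu)$ between $P(\xi)$ and $Q(\xi)$. Now \eqref{eq:S} follows from \eqref{eq:der} and $S^+-S=-\frac\gamma2\int_Q^Pk$.

With the additional assumption, for $|t-\xi|\lesssim\epsilon$ we have
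\begin{equation}\label{eq:affine}
P(t)-P(\xi)=t-\xi+O(\delta\epsilon^{1/2}),
\end{equation}
and likewise for $Q$. Thus, both $E_P$ and $E_Q$ equal $2w^2+O(\delta\epsilon^{3/2})$, except within distance $O(\epsilon)$ of $\xi=0,1$. Since $\epsilon\lesssim\delta$, it follows that $\|E_QQ'-E_PP'\|\lesssim\delta\epsilon^{3/2}$. By \eqref{eq:der} and \eqref{eq:kPQ},
\[
(w^+-w)'=-2\gamma S'W-\tfrac\gamma2(E_QQ'-E_PP')+O(\epsilon^21_B+\nu),
\]
which shows \eqref{eq:w}.

For \eqref{eq:edge}, assume by symmetry that $w(1)\ge0$. On $[Q(1),P(1)]$, formula \eqref{eq:affine} gives $\bar g(y)=\frac12(P(1)-y)^2+O(\delta\epsilon^{3/2})$. The part of this interval inside $[0,1]$ differs from $[Q(1),S(1)]$ by length at most $|1-S(1)|$, and
\[
\frac\gamma2\int_{Q(1)}^{S(1)}\frac12(P(1)-y)^2\,dy=\frac{7\gamma}{12}w(1)^3.\qedhere
\]
\end{proof}

The operator $\cK_{\id}$ has eigenvalues $4/(\pi^2(2j+1)^2)$, $j\ge0$, and top eigenfunction $\sqrt2\sin(\pi\xi/2)$. By perturbation theory for simple eigenvalues \cite{Kato}, the top eigenvalue $\lambda_S$ and normalized eigenfunction $\varphi_S\in L_2$ of $\cK_S$ depend smoothly on $S$ in a neighborhood of $\id$ in $V$. Since $\varphi_S=\lambda_S^{-1}\cK_S\varphi_S$, the same is true for $\varphi_S\in V$. We decompose $w=A\varphi_S+v$ with $\dualp{v,\varphi_S}=0$ and define
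\begin{align*}
X&=\gamma\lambda_S-1, & z&=\frac\pi2|A|, & \rho^2&=\int_0^1\frac{(v')^2}{S'}.
\end{align*}
Initially, $X=\delta$ and $z=\rho=0$.

\begin{lemma}\label{le:reduced}
With all assumptions of Lemma \ref{le:step}, we have $\epsilon=(1+O(\delta))z+O(\rho)$ and
\begin{align}
z^+&=(1+2X)z+O(\beta),\label{eq:z}\\
X^+&=X-2z^2+O(\delta\epsilon^2+\epsilon\rho+\nu),\label{eq:X}\\
\rho^+&\le(1+C\epsilon)(\rho^2-\|v\|^2)^{1/2}+C\beta.\label{eq:rho}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from $\|\varphi_S\|_V=\pi/2+O(\delta)$. By \eqref{eq:S}, we have $\|\varphi_{S^+}-\varphi_S\|_V\lesssim\epsilon^2+\nu$. Hence \eqref{eq:w} gives $A^+=-(1+2X)A+O(\beta)$, which is \eqref{eq:z}, and $\|v^+-(I-2\gamma\cK_S)v\|_V\lesssim\beta$.

For $v,\tilde v\in V$ we have $\int(\cK_Sv)'\tilde v'/S'=\dualp{v,\tilde v}$. Thus, the eigenfunctions of $\cK_S$ are also an orthogonal basis for the inner product that defines $\rho$, and $\rho^2=\sum_{j\ge1}\lambda_j^{-1}v_j^2$ with the remaining eigenvalues $\lambda_j$ and the $L_2$ coefficients $v_j$. Since $0<2\gamma\lambda_j\le1$,
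\[
\sum_{j\ge1}\lambda_j^{-1}(1-2\gamma\lambda_j)^2v_j^2\le\rho^2-2\gamma\|v\|^2.
\]
Together with $(S^+)'/S'=1+O(\epsilon+\eta)$, this shows \eqref{eq:rho}.

Finally, with $\Phi(\xi)=\int_\xi^1\varphi_S$ and $U=S^+-S$, we have
\[
\lambda_{S^+}-\lambda_S=\dualp{\varphi_S,\cK_U\varphi_S}+O(\|U\|_V^2)=2\int_0^1U\varphi_S\Phi+O(\|U\|_V^2).
\]
We insert \eqref{eq:S}, $wW=A^2\varphi_S\Phi+O(\epsilon\rho)$ and $\varphi_S\Phi=\frac2\pi\sin(\pi\xi)+O(\delta)$. The leading term of $X^+-X$ is $-8\gamma_*^2A^2/\pi^2=-2z^2$, which shows \eqref{eq:X}.
\end{proof}

\subsection{The Loss Spike}

Without error terms, $\zeta=X+iz$ satisfies $\zeta^+=(1+2iz)\zeta$. It therefore travels approximately along a half circle from $\delta$ to $-\delta$.

\begin{lemma}\label{le:cat}
There are $n_0\le n_1\le n_*\lesssim\delta^{-1}\log m$ such that:
\begin{enumerate}
\item $P_n',Q_n'\sim1$ for $n\le n_*$.
\item $\|\kappa^n\|_0\le m^{1/8}$ for $n<n_0$, and $\|\kappa^n\|_0\ge1$ for $n_0\le n<n_1$.
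\item $1-S_n(1)=\frac{7\sqrt2}{12}\delta^2+O(\delta^{9/4})$ for $n_1\le n\le n_*$.
\item At step $n_*$, we have $\gamma\lambda_S\le1-\delta/2$, $\|w\|_V\lesssim\delta^{3/2}$ and $\|w\|\lesssim\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $n$ \emph{admissible} if $n\le\log^2m$, $\epsilon_l\le3\delta$ for $l<n$, and $\sum_{l<n}\epsilon_l\le3$. In this case, $\|k_l\|_\infty\le2\epsilon_l+C\eta$ and \eqref{eq:der} give $P_n',Q_n'\sim1$ and $\epsilon_n\lesssim\epsilon_{n-1}+\eta$. Lemma \ref{le:maps} gives $S_n(1)\le1+C\nu$, and summing \eqref{eq:S} gives $\|S_n-\id\|_V\lesssim\delta$. Thus, Lemmas \ref{le:step} and \ref{le:reduced} apply at step $n$. By \eqref{eq:rho}, \eqref{eq:S} and $W(1)=0$,
\begin{align}\label{eq:rhosum}
\rho_n&\lesssim\sum_{l<n}\beta_l\lesssim\delta^{3/2}, & |1-S_n(1)|&\lesssim\delta^2.
\end{align}

\emph{Linear growth.} Let $n_0$ be the first step with $\epsilon_n\ge m^{-2/5}$. Before it, $\|\kappa^n\|_0\lesssim m^{1/10}$ by \eqref{eq:noise}, so that $n_0\lesssim\delta^{-1}\log m$ by Lemma \ref{le:lin}. Moreover, $\beta_l\lesssim\nu$ for $l<n_0$. At step $n_0$, we therefore have $\rho\lesssim\nu\log^2m$, $z\sim m^{-2/5}$ and $X=\delta+o(1)$.

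\emph{Rotation.} Let $\vartheta_n=\arg\zeta_n\in[0,\pi]$ and let $n_1$ be the first step after $n_0$ with $\vartheta_n>\pi-\delta^{1/5}$. We show by induction that all $n_0\le n<n_1$ are admissible, with
\begin{align}\label{eq:ind}
\delta/2&\le|\zeta_n|\le2\delta, & \rho_n&\le\delta^{1/4}z_n, & \nu&\le\delta^2z_n.
\end{align}
This is true for $n_0$. If it holds for $n_0\le l<n$, Lemma \ref{le:reduced} gives $\epsilon_l=(1+O(\delta^{1/4}))z_l$ and $\zeta_{l+1}=(1+2iz_l)\zeta_l+O(\delta^{5/4}z_l)$. Hence
\begin{equation}\label{eq:rot}
\log\zeta_{l+1}-\log\zeta_l=\big(2i+O(\delta^{1/4})\big)z_l.
\end{equation}
The imaginary part shows $\sum_{n_0\le l<n}\epsilon_l\le0.6\,\vartheta_n<1.9$, and then the real part shows $|\zeta_n|=(1+O(\delta^{1/4}))\delta$. Since $\vartheta_{l+1}-\vartheta_l\sim\delta\sin\vartheta_l$ and $\vartheta_{n_0}\gtrsim m^{-2/5}$, we have $n\lesssim\delta^{-1}\log m$. Thus $n$ is admissible, and \eqref{eq:rhosum} gives
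\[
\rho_n\lesssim\delta^{3/2}\vartheta_n+\nu\log^2m\lesssim\delta^{3/2}\vartheta_n.
\]
If $n<n_1$, then $z_n\sim\delta\sin\vartheta_n\gtrsim\delta^{6/5}\vartheta_n$. This shows \eqref{eq:ind} and completes the induction. During these steps, $|W|\gtrsim z$ on $[0,1/2]$. By \eqref{eq:kPQ}, we obtain $\|k\|\gtrsim z\ge\nu$ and hence $\|\kappa^n\|_0\ge1$.

\emph{Decay.} At step $n_1$, we have $-2\delta\le X\le-0.9\delta$ and $z\lesssim\delta^{6/5}$. Consider the next $2\lceil\delta^{-5/4}\rceil$ steps. As long as they are admissible and $X\le-\delta/2$, we have $\epsilon\lesssim z+\delta^{3/2}$, and \eqref{eq:z} gives $z^+\le(1-\delta/2)z+C\delta^{13/4}$. Therefore
\[
z_n\lesssim\delta^{6/5}e^{-\delta(n-n_1)/2}+\delta^{9/4}.
\]
The sums of $\epsilon$, $\epsilon^2$ and $\epsilon^3$ over these steps are $O(\delta^{1/5})$, $O(\delta^{7/5})$ and $O(\delta^{13/5})$. By \eqref{eq:X}, both conditions persist. In the second half of the steps, $z\lesssim\delta^{9/4}$ and $\epsilon\lesssim\delta^{3/2}$, so that \eqref{eq:rho} gives $(\rho^+)^2\le\rho^2-\|v\|^2+C\delta^{9/2}$. Since $\rho^2\lesssim\delta^3$, one of them, which we call $n_*$, has $\|v\|^2\lesssim\delta^{17/4}$. This shows the fourth claim.

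\emph{The boundary layer.} During the rotation, $|w(1)|=(1+O(\delta^{1/4}))\frac{2\sqrt2}\pi z$. By \eqref{eq:rot}, the sum of $z_n^3$ is a Riemann sum with mesh size $O(\delta)$:
\[
\sum_{n_0\le n<n_1}z_n^3=(1+O(\delta^{1/4}))\frac{\delta^2}2\int_0^\pi\sin^2\vartheta\,d\vartheta=(1+O(\delta^{1/4}))\frac\pi4\delta^2.
\]
We now sum \eqref{eq:edge}. By \eqref{eq:rhosum}, its error terms and the steps outside of the rotation contribute $O(\delta^{5/2})$. The third claim follows from $\frac{7\gamma_*}{12}\big(\frac{2\sqrt2}\pi\big)^3\frac\pi4=\frac{7\sqrt2}{12}$.
\end{proof}

\section{Proof of Main Results: Long Time Behavior}\label{sec:long}

It remains to show that the neurons do not return. Let $S_*$ and $w_*$ be the maps at step $n_*$, and let
\[
\Theta_n=\max\{\|P_n-S_*\|_\infty,\|Q_n-S_*\|_\infty\}.
\]

\subsection{Error Reduction}

\begin{lemma}\label{le:descent}
If $\Theta\le\delta^{5/4}$, then $\|k\|_\infty+\Theta^+\lesssim\Theta+\eta$ and $\|k\|^2-\|k^+\|^2\gtrsim\delta\cG$.
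\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:noise}. Since $\dualp{k,\chi_r}$ is the mean of $K$ between $u_r$ and $u_r^+$, it equals $(1+O(\|k\|_\infty))K(u_r)$. Thus, \eqref{eq:u} gives
\begin{align*}
\dualp{k,k^+-k}&=-\gamma(1+O(\delta^{5/4}))\cG, & \|k^+-k\|^2&\le\gamma^2\|\mathcal B\|\cG,
\end{align*}
where $\mathcal B$ is the operator on $L_2(0,1)$ with kernel
\[
\mu\sum_r\chi_r(y)\chi_r(y')=2|\{\xi:S_*(\xi)>\max\{y,y'\}\}|+O(\delta^{5/4}),
\]
by (R1) and $S_*'\sim1$. The leading term is the kernel of $2\mathcal R\mathcal R^*$, where $\mathcal Rv(y)=\int_0^11_{S_*(\xi)>y}v(\xi)\,d\xi$. Since $\mathcal R^*\mathcal R=\cK_{S_*}$, we obtain
\[
\|k\|^2-\|k^+\|^2\ge2\gamma(1-\gamma\lambda_{S_*}-C\delta^{5/4})\cG\gtrsim\delta\cG.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:small}
Assume that $\|k\|=o(1)$, $S(1)\le1$ and $\|S-\tilde S\|_\infty\lesssim\delta^3$ for some $\tilde S$ with Lipschitz constant $O(1)$. Then $\|w\|_\infty\lesssim\delta^3$.
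\end{lemma}

\begin{proof}
By \eqref{eq:noise}, $\bar g=o(1)$ uniformly on $[0,1]$. For $y>1$, only one of $P,Q$ contributes, so that $|\bar g|$ decreases. Lemma \ref{le:maps} gives $2\|W\|_\infty\le\|\bar g\|_\infty=o(1)$. Thus $w$ has mean $o(1)$ on every interval of length $\delta^3$. Since $|w'|\le S'$, its oscillation on such an interval is $O(\delta^3)$.
\end{proof}

\subsection{Weights Stay Close: Finite Time}

\begin{lemma}\label{le:finite}
For $n_*\le n\le T_0$, we have
\begin{align*}
\Theta_n&\lesssim\delta^{3/2}, & \|S_n-S_*\|_\infty&\lesssim\delta^3, & Z:=\sum_{n_*\le l<n}\|k_l\|_\infty^2&\lesssim\delta^3.
\end{align*}
In particular, $\|k_n\|^2\le1/(n-n_*)$ for $n>n_*$.
\end{lemma}

\begin{proof}
Assume by induction that $\Theta_l\le\delta^{5/4}$ for $n_*\le l<n$. All sums below run over these $l$. Since $n\eta=o(1)$, Lemma \ref{le:maps} gives $S_l(1)\le S_*(1)+o(1)<1$, including $l=n$. The same lemma and \eqref{eq:der} imply
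\[
\log(P_{l+1}'Q_{l+1}')-\log(P_l'Q_l')\ge\gamma(E_P+E_Q)_l-C\|k_l\|_\infty^2-C\eta.
\]
At step $n_*$, we have $\log(P'Q'/(S_*')^2)=\log(1-(w_*'/S_*')^2)\ge-C(w_*')^2$, because $P',Q'\sim1$. We apply $t-1\ge(\sqrt t-1)^2+\log t$ to $P_n'/S_*'$ and $Q_n'/S_*'$ and obtain
\[
2(S_n'-S_*')\ge F-C\big((w_*')^2+Z+n\eta\big),
\]
where
\[
F=\big(\sqrt{P_n'}-\sqrt{S_*'}\big)^2+\big(\sqrt{Q_n'}-\sqrt{S_*'}\big)^2+\gamma S_*'\sum_l(E_P+E_Q)_l\ge0.
\]
The difference $S_n-S_*$ vanishes at $0$ and is at most $o(1)$ at $1$. Integrating over $[0,\xi]$, $[\xi,1]$ and $[0,1]$, we conclude that
\begin{equation}\label{eq:entropy}
\|S_n-S_*\|_\infty+\Theta_n^2+\sum_l\|\bar g_l'\|^2\lesssim\delta^3+Z.
\end{equation}
Here we have used $\Theta_n^2\lesssim\int F$, by Cauchy--Schwarz, and $\sum_l\|\bar g_l'\|^2\lesssim\int F$, by Lemma \ref{le:maps}.

To bound $Z$, fix a small absolute constant $\tau$ and let $\delta\ll\tau$. At step $l$, every subinterval of $[0,1]$ of length $\tau$ contains at least $c\tau m$ neurons, and therefore one with $K(u_r)^2\lesssim\cG/\tau$. Given an interval of length $3\tau$, we choose such neurons in its outer thirds. Between them, $k$ has mean $O(\tau^{-3/2}\cG^{1/2})$. Its oscillation on the interval is $O(\tau^{1/2}\|\bar g'\|+\eta)$. Hence
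\[
\|k_l\|_\infty^2\lesssim\tau\|\bar g_l'\|^2+\tau^{-3}\cG_l+\eta^2.
\]
By Lemmas \ref{le:descent} and \ref{le:cat}, we have $\sum_l\cG_l\lesssim\delta^{-1}\|k_{n_*}\|^2\lesssim\delta^3$. Thus $Z\lesssim\tau(\delta^3+Z)+\tau^{-3}\delta^3$, and for small $\tau$ we obtain $Z\lesssim\delta^3$. With \eqref{eq:entropy}, this closes the induction. The last claim follows because $\|k_l\|$ decreases.
\end{proof}

\subsection{Weights Stay Close: Infinite Time}

\begin{lemma}\label{le:infinite}
If $f$ vanishes outside of $J$, then $\Theta_n\lesssim\delta^3$ for all $n\ge T_0$, and $\|g_n\|_\infty\to0$ for $n\to\infty$.
\end{lemma}

\begin{proof}
For $n=T_0$, the bound follows from Lemmas \ref{le:small} and \ref{le:finite}. Assume by induction that $\Theta_l\le\delta^{5/2}$ for $T_0\le l<n$. Sums over $l$ refer to these steps. The target is supported in $y\ge1-\delta^2/2$, whereas $S_*(1)\le1-0.8\delta^2$. By Lemma \ref{le:descent}, the ranges of $P$ and $Q$ stay below this support up to and including step $n$. Hence the steps are free, and $L_l=\|g_l\|^2$ differs from $\|k_l\|^2$ by a constant. It follows that
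\begin{align}\label{eq:L}
L_l-L_{l+1}&\gtrsim\delta\cG_l, & L_{T_0}&\le m^{-1/3}, & S_n(1)&\le S_{T_0}(1).
\end{align}

\emph{Gap products.} We first claim that $\Pi_j^{T_0}\gtrsim\Pi_j^0$. Up to step $n_*$, this follows from $P',Q'\sim1$. Between $n_*$ and $T_0$, the third part of Lemma \ref{le:maps} and $e_j\ge0$ show that $\log\Pi_j$ decreases by at most $C(\eta+\|k\|_\infty^2)$ per step, which has a bounded sum by Lemma \ref{le:finite}.

Next, \eqref{eq:Sigma} gives $\sum_l(d_j^l)^2\lesssim1$. With \eqref{eq:Pi}, $\Pi_j^n\le1$ and $\Pi_j^0\ge m^{-6}$ from (R3), we obtain
\begin{align}\label{eq:budget}
\Pi_j^l&\gtrsim\Pi_j^0, & \sum_l\bar e_l&\lesssim\log m.
\end{align}
We use these bounds to show that the $\Sigma_j$ hardly move.

\emph{Steps with $L_l\ge m^{-5/2}$.} Here $\|g\|_\infty\ge L^{1/2}\ge m^{-5/4}$, so that Lemma \ref{le:grad} gives $\|g'\|^2\lesssim\bar e+\eta\|g\|_\infty$. Either $\bar e\ge\|g\|_\infty^2\log^2m$, or we may insert $\|g'\|^2\lesssim\|g\|_\infty^2\log^2m+\eta\|g\|_\infty$ into the first inequality of that lemma. In both cases,
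\[
\|g\|_\infty^2\lesssim\frac{\bar e}{\log^2m}+\big(L^{-1/2}\log^3m+\eta^{3/2}L^{-5/4}\big)\cG.
\]
We sum over these steps, use \eqref{eq:L} and \eqref{eq:budget}, and compare with the integrals of $t^{-1/2}$ and $\max\{t,m^{-5/2}\}^{-5/4}$ over $[0,L_{T_0}]$. This gives
\[
\sum\|g_l\|_\infty^2\lesssim\frac1{\log m}+\frac1\delta\big(m^{-1/6}\log^3m+\eta^{3/2}m^{5/8}\big)=o(1).
\]
Since $|d_j|,e_j\le2\|g\|_\infty$, by \eqref{eq:Sigma} these steps change each $\Sigma_j$ by $o(1)$ in total.

\emph{Steps with $L_l<m^{-5/2}$.} Since $g$ is Lipschitz, $\|g\|_\infty\lesssim L^{1/3}\le m^{-5/6}$. Call $j$ \emph{good} if $\Pi_j^0\ge m^{-2.2}$. By (R3), all but $o(m)$ indices are good. For these, by \eqref{eq:budget}, one of the two gaps in $\Pi_j^l$ has length at least $cm^{-1.1}$. The mean of $g$ over this gap is a difference quotient of $K$, and it differs from $d_j$ by at most $e_j$. Thus, \eqref{eq:Sigma} gives
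\[
\mu\sum_{j\text{ good}}(\Sigma_j-\Sigma_j^+)\lesssim m^{2.2}\cG+\|g\|_\infty\bar e.
\]
By \eqref{eq:L} and \eqref{eq:budget}, the sum over these steps is $O(\delta^{-1}m^{-0.3}+m^{-5/6}\log m)=o(1)$.

\emph{Conclusion.} The numbers $\Sigma_j^{T_0}-\Sigma_j^n$ are nonnegative and bounded, have average $o(1)$ over $j$, and differ by at most $2\mu$ for consecutive $j$. Hence they are uniformly $o(1)$. By (R1) and monotonicity of $P$ and $Q$, we have $\Sigma_j=2\int_{1-j\mu}^1S+O(\eta)$. Therefore, $S_n-S_{T_0}$ has mean $o(1)$ on every interval of length $\delta^3$. We bound the increasing function $S_n$ at $\xi$ by its means over the two adjacent intervals of this length or, near the end points, by $S_n(0)=0$ and $S_n(1)\le S_{T_0}(1)$. With Lemma \ref{le:finite}, this gives $\|S_n-S_*\|_\infty\lesssim\delta^3$. Lemma \ref{le:small} then shows $\Theta_n\lesssim\delta^3$ and closes the induction.

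Finally, $\cG_n\to0$ by \eqref{eq:L}, so that $\|g_n\|_\infty\to0$ by Lemma \ref{le:grad}.
\end{proof}

\subsection{Proof of Main Result}\label{sec:proof-main}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $\log^2m\le n\le T$, Lemmas \ref{le:small}, \ref{le:finite} and \ref{le:infinite} give $\Theta_n\lesssim\delta^3$. With (R1), it follows that $\max_ru_r^n=S_*(1)+O(\delta^3)$. All $u_r^n$ are positive because $P$ and $Q$ are strictly increasing. Since $b_r=1-2u_r$, Lemma \ref{le:cat} shows \eqref{eq:layer}. The convergence is contained in Lemma \ref{le:infinite}.

For the second part, by \eqref{eq:init} we may assume that $|\alpha_0|\ge\delta$ and $\|f_{\theta^0}'\|_0\le\delta^{-1/2}$. Since $\|f\|_0\le1$, we only need to consider steps with $\|\kappa^n\|_0<1$, and for those it suffices to show $\|f_{\theta^n}\|_{L_2(J)}\le\delta^{5/4}$.

If $n\ge n_1$, then $S_n(1)\le1-0.8\delta^2$ and $\|w_n\|_\infty\lesssim\delta^3$ by Lemma \ref{le:small}, with $\tilde S=S_n$ for $n\le n_*$ and $\tilde S=S_*$ afterwards. Hence $f_{\theta^n}=0$ on $J$. The steps $n_0\le n<n_1$ are excluded by Lemma \ref{le:cat}.

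If $n<n_0$, Lemma \ref{le:lin} shows that $|\alpha_l|\le|\alpha_n|<1$ for $l\le n$ and that $n\lesssim\delta^{-1}\log(1/\delta)$. Since $I-\gamma H$ has norm at most one on $\phi_0^\perp$, it also gives $\|\kappa^l\|_0\le\|\kappa^0\|_0+2\lesssim\delta^{-1/2}$. For $x\in J$, the kernel of $H$ is at most $\delta^2$, so that $\|H\kappa^l\|_{L_2(J)}\lesssim\delta^3\|\kappa^l\|_0$. With \eqref{eq:lin} and $f_{\theta^0}(-1)=0$, we conclude that
\[
\|f_{\theta^n}\|_{L_2(J)}\lesssim\delta^2\|f_{\theta^0}'\|_0+n\big(\delta^{5/2}+m^{-1/5}\big)\lesssim\delta^{3/2}\log(1/\delta),
\]
which is at most $\delta^{5/4}$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Rescale a fixed smooth bump function to $J$, with $\|f\|_0=2c\delta^{2s}$. Then $\|f\|_s\le\|f\|_0^{1-s}\|f'\|_0^s\lesssim\delta^{-2s}\|f\|_0$, which is at most one for small $c$. After decreasing $\delta_0$, we have $\delta^{5/4}\le c\delta\le c\delta^{2s}$, and Theorem \ref{th:main} applies with $T=\infty$.
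\end{proof}

\section{Proof of Main Results: Small and Large Learning Rates}\label{sec:other}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
The second part follows from Lemma \ref{le:lin} and $\|\kappa^l\|_0\ge|\alpha_l|$. In the first part, constants depend on $\gamma$. By \eqref{eq:init}, we may assume that $\|\kappa^0\|_s\le\log m$. The eigenvalues of $I-\gamma H$ have modulus at most $\exp(-c\omega_j^{-2})$, so that
\[
\|(I-\gamma H)^n\kappa^0\|_0\le C_0(n+1)^{-s/2}\|\kappa^0\|_s.
\]
Assume by induction that the claim holds with constant $2C_0$ for $l<n$. By \eqref{eq:lin},
\[
\|\kappa^n-(I-\gamma H)^n\kappa^0\|_0\lesssim\eta\,n^{2-s}\|\kappa^0\|_s\le m^{-s/8}\log m\cdot n^{-s/2}\|\kappa^0\|_s
\]
for $n\le m^{1/4}$. This closes the induction for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:large}]
By \eqref{eq:init}, we have $\|f_{\theta^0}\|_\infty\le R/2$ with probability at least $1-8R^{-2}$. We say that step $n$ has \emph{size} $t_n$ if for one choice of the sign
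\[
t_nu\le\pm K_n(u)\le t_n\min\{2^{11}u,8\},\qquad0\le u\le1.
\]
Since $R\le f\le3R$, step $0$ has size $t_0=R/(2\sqrt m)$.

Assume that step $n$ has size $t_n$, say with $K_n\ge0$, and that no $u_r$ has moved by more than $1/4$ so far. By \eqref{eq:u}, the function $\psi=k_n-k_{n+1}$ is nonnegative and nonincreasing on $[0,1]$, with $\psi\le16\gamma t_n$. By (R1), at least $m/8$ negative neurons have $u_r\ge1/4$, and their positions increase. Hence $\bar\psi:=\int_0^1\psi\ge\gamma t_n/64$ and
\[
\bar\psi u\le\int_0^u\psi\le\bar\psi\min\{2^{10}u,1\}.
\]
For $\gamma\ge2^{18}$, we have $0\le K_n(u)\le\bar\psi u/2$. Thus step $n+1$ has size $t_{n+1}=\bar\psi/2\ge2^{11}t_n$, with the opposite sign.

Step $l$ moves each $u_r$ by at most $8\gamma t_l$. The argument therefore applies up to and including the first $n$ with $\gamma t_n\ge1/64$. For this $n$, we have
\[
\max\{1,u_r^{n+1}\}\le5/4+8\gamma t_n\le\gamma t_{n+1}.
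\]
Hence step $n+1$ sends all neurons of one sign to $u\le0$, where they remain.

For $l\le n+1$, we have $\|\kappa^l\|_0\ge\sqrt{2m}\,|K_l(1)|\ge R/\sqrt2$. Afterwards, $f_{\theta^l}$ is nonpositive or nondecreasing. In the first case, $\|\kappa^l\|_0\ge\|f\|_0\ge R$. In the second, $\int_Dx\kappa^l(x)\,dx\ge2R/3$ and thus $\|\kappa^l\|_0\ge\sqrt{2/3}\,R$.
\end{proof}

\end{document}
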